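# Individual-specific principal components break the root-$n$ barrier in functional mean regression

Claude

*Autonomous unpublished manuscript*

**Summary:** When $n$ curves are each measured with noise at $m$ random times, the squared error for the mean usually cannot fall below order $1/n$, however large $m$ is. We show that this floor disappears when individuals use different subsets of a common, unknown and possibly infinite set of eigenfunctions. Suppose that the curves have $r$ Sobolev derivatives, that their random part is conditionally symmetric and unimodal (for example, Gaussian), and that each score is zero for a fixed positive fraction of subjects. The minimax rate for the overall mean is then $n^{-(2r+1)}+(nm)^{-2r/(2r+1)}$. We also treat a single-index mean in a fixed number of covariates, with unknown index, a link with $s\ge2$ derivatives and nonzero slope, and scores that vanish with positive probability given the index. We determine the minimax rate for the mean curve at an interior covariate value. For dense designs it is $n^{-2s(2r+1)/(2s+2r+1)}$, which is faster than parametric, and the index is estimated at least as fast. One further term covers scores that are small rather than zero. The estimator learns directions of low variation and runs a robust regression along each. It needs only convex optimization when each score vanishes on one of finitely many known covariate cells.

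**Key words:** Covariate-dependent covariance; Functional principal component analysis; Local sparsity; Minimax rate; Phase transition; Single-index model.

## 1. Introduction

A basic lesson of functional data analysis is that extra visits cannot replace extra subjects. For curves with $r$ derivatives, Cai and Yuan (2011) showed that the minimax squared error for the mean under a random design is $n^{-1}+(nm)^{-2r/(2r+1)}$. The first term is caused by variation between subjects, and it dominates once $m$ exceeds $n^{1/(2r)}$. A floor of this kind underlies the distinction between sparse and dense data (Zhang and Wang, 2016) and persists in recent theory for means, covariances and eigenfunctions (Dette and Hu, 2026; Gupta and Sriperumbudur, 2026; Yan and Yao, 2026).

A related question is how much a model for the covariance can help in estimating the mean. For longitudinal smoothing, the classical gains concern the constant in the asymptotic variance (Lin and Carroll, 2000; Wang, 2003). Zhang et al. (2023) proposed a functional regression model with individual-specific mean and covariance structures (FRIS). In it, the variance of each principal component score depends on its own index of the covariates and may be exactly zero, so that each individual has a personal set of eigenfunctions. In their simulations, modeling this structure improved the estimates of the mean and its index. Their convergence rate, however, is that of ordinary bivariate smoothing and does not reflect the vanishing scores.

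We show that vanishing scores change the rate, and we determine by how much. Let $A^2$ be the sum of the squared $q$-quantiles of the absolute scores given the mean index, so that $A=0$ when every score is zero with probability at least $q$. Under the smoothness, symmetry and design conditions of Section 3, the minimax squared error for the mean curve at a covariate value is
$$
R=\Big(\frac{A^2}{n}\Big)^{\frac{2s}{2s+1}}+n^{-\frac{2s(2r+1)}{2s+2r+1}}+(nm)^{-\frac{2rs}{2rs+r+s}} .\tag{1}
$$
This result has four features. First, the gain is large. With $r=s=2$ and dense sampling, the usual $n^{-4/5}$ becomes $n^{-20/9}$ when $A=0$. Second, the upper bound needs no eigengap, no bound on the number of components and no model for the score variances. Third, the lower bound holds within the Gaussian FRIS model, even if the mean index is known. Its middle term is the price of not knowing the eigenfunctions. Finally, linear estimators with a fixed working covariance cannot obtain the gain.

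The idea that precise observations deserve more weight goes back to Graybill and Deal (1959) and Robinson (1987). Among the closest results known to us are those on means of Gaussian vectors with unknown, unequal covariances (Chierichetti et al., 2014; Diakonikolas et al., 2025). There, a fraction of the subjects have small variance in all directions. Here no subject need have small total variance, the dimension is infinite, and the mean is a regression function. Our search for directions is related to dictionary learning (Spielman et al., 2012), although we never recover the dictionary. We also borrow the small-ball method (Mendelson, 2015), the loss of Huber (1964), and the iterative refinement of an index of Hristache et al. (2001).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supporting Information, which follows the references.

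## 2. Model and Estimation Procedure

### 2.1 *Model*

The subjects $(X_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed, with $X_i\in\mathbb R^p$ and
$$
Z_i(t)=\mu(t,\beta'X_i)+\eta_i(t),\qquad \eta_i=\sum_{k\ge1}\xi_{ik}\phi_k,\qquad Y_{ij}=Z_i(T_{ij})+\epsilon_{ij},\quad j=1,\dots,m .
$$
The functions $\phi_k$ are unknown, orthonormal in $L^2[0,1]$ and common to all subjects. The times $T_{ij}$ are uniform on $[0,1]$ and the errors $\epsilon_{ij}$ are $N(0,\sigma^2)$. Times and errors are mutually independent and independent of the subjects. We observe $X_i$ and $(T_{ij},Y_{ij})$. The Gaussian FRIS model is the case in which, given $X_i$, the scores are independent $N\{0,\rho_k(\alpha_k'X_i)\}$.

Fix a covariate value $x_0$ and put $u_0=\beta'x_0$. The target is the curve $\mu_0=\mu(\cdot,u_0)$. For a fixed $q\in(0,1)$, define
$$
a_k(u)=\inf\{a\ge0:\ P(|\xi_k|\le a\mid\beta'X=u)\ge q\}.
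$$
Thus $a_k(u)=0$ if at least a fraction $q$ of the subjects with index $u$ do not use $\phi_k$. These subjects may differ from one $k$ to another.

We write $\|\cdot\|$ for the $L^2$ norm of a function or a vector of functions, $\|g\|_r^2=\sum_{j\le r}\|g^{(j)}\|^2$, and $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.2 *Estimation*

Let $B_1,B_2,\dots$ be an orthonormal basis of $L^2[0,1]$ and put $\mathbf B_D=(B_1,\dots,B_D)'$. Let $[g]_D=\int g\mathbf B_D$, and let $P_D$ be the corresponding projection. We require
$$
\sup_t|\mathbf B_D(t)|^2\le CD,\qquad \|g-P_Dg\|\le CD^{-r}\|g\|_r .\tag{2}
$$
The piecewise polynomial basis of Alpert (1993) has these properties.

The building block fits a working model $Z_i\approx\Theta'z_i$ to $N$ subjects. Here $z_i\in\mathbb R^d$ is a known function of $X_i$, and $\Theta$ is a vector of $d$ unknown functions. Divide the subjects into three equal parts, and set
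$$
D=\lceil(Nm)^{1/(2r+1)}\rceil,\qquad D_0=\min(D,\lfloor c_1N\rfloor).
$$
The small constants $c_1$ and $q_1$ are specified in the proofs.

*Step 1 (pilot).* On the first part, regress $m^{-1}\sum_jY_{ij}\mathbf B_D(T_{ij})$ on $z_i$ by least squares. The coefficients define an estimate $\widetilde\Theta$ in the span of $\mathbf B_D$. If $D>m$, return $\widehat\Theta=\widetilde\Theta$. Otherwise compute, for the remaining subjects,
$$
y_i=m^{-1}\sum_j\{Y_{ij}-\widetilde\Theta(T_{ij})'z_i\}\mathbf B_{D_0}(T_{ij}).
$$

*Step 2 (directions).* Call $(v,\gamma,w)\in\mathbb R^{D_0}\times\mathbb R^d\times(0,\infty)$ *accepted* if $|v'y_i-\gamma'z_i|<w$ for at least a fraction $q_1/2$ of the second part. Consider families of at most $2D_0^2$ accepted triples with
$$
\tfrac12I\preceq\sum_lv_lv_l'\preceq I .\tag{3}
$$
Choose one for which $\sum_lw_l^2$ is within $1/m$ of the infimum. Restricting to rational entries makes this choice measurable.

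*Step 3 (robust regression).* Let $H_w$ be the Huber loss with derivative $\psi_w(x)=\max\{-2w,\min(x,2w)\}$. On the third part, let $\widehat\gamma_l$ minimize $\sum_iH_{w_l}(v_l'y_i-\gamma'z_i)$. Return
$$
\widehat\Theta=\widetilde\Theta+\widehat\Gamma'\mathbf B_{D_0},\qquad \widehat\Gamma=\Big(\sum_lv_lv_l'\Big)^{-1}\sum_lv_l\widehat\gamma_l' .
$$

To fit the single-index mean, take a unit vector $\widetilde\beta$ and a bandwidth $h$, and put $\Pi=I-\widetilde\beta\widetilde\beta'$ and $\Lambda=h\widetilde\beta\widetilde\beta'+\Pi$. Apply Steps 1–3 to the subjects in the slab
$$
\mathcal W=\{x:|\widetilde\beta'(x-x_0)|\le h\},
$$
with $z$ the monomials of degree at most $s-1$ in $\Lambda^{-1}(x-x_0)$. The constant coefficient is $\widehat\mu_0$. Let $\widehat G$ be the vector of the $p$ linear coefficients and let $\widehat g=\widetilde\beta'\widehat G/h$. The updated index is the unit vector
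$$
\widehat\beta\ \propto\ \widetilde\beta+\|\widehat g\|^{-2}\int\widehat g(t)\,\Pi\widehat G(t)\,dt .\tag{4}
$$

**Algorithm**

1. Let $J$ be the least integer with $(3/2)^{J-1}\ge2(p+6)$. Split the subjects into folds $0,\dots,J$ of equal size. Put $h_*=R^{1/(2s)}$ and $h_0=n^{-1/(p+6)}$.
2. On fold 0, apply Step 1 to the subjects with $|X_i-x_0|\le h_0$, using the monomials of degree at most $s-1$ in $(x-x_0)/h_0$. With $\widehat G$ the linear coefficients, let $\widetilde\beta$ be the leading eigenvector of $\int\widehat G\widehat G'$.
3. For $j=1,\dots,J$, fit the slab model on fold $j$ with $h_j=\max\{h_*,h_0^{(3/2)^{j-1}/2}\}$, and update $\widetilde\beta$ by (4).
4. Return the last $\widehat\mu_0$ and $\widehat\beta$.

If a step is undefined, the output is arbitrary.

### 2.3 *Optimization via semidefinite programming*

Step 2 is a nonconvex search. Covariates can be used to replace it. Given cells $\mathcal C_1,\dots,\mathcal C_{\nu_0}$ in the covariate space, keep those that contain at least a fraction $3q_1/4$ of the $N_2$ subjects in the second part. In each kept cell, regress $y_i$ on $z_i$, obtaining coefficients $\Gamma_\nu$, and set
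$$
\widehat\Sigma_\nu=N_2^{-1}\sum_{i:X_i\in\mathcal C_\nu}(y_i-\Gamma_\nu z_i)(y_i-\Gamma_\nu z_i)' .
$$
Solve, to within $1/m$,
$$
\min\sum_\nu\operatorname{tr}(S_\nu\widehat\Sigma_\nu)\quad\text{subject to}\quad S_\nu\succeq0,\quad\sum_\nu S_\nu=I .\tag{5}
$$
Write each $S_\nu$ as a sum of at most $D_0$ nonzero terms $vv'$. Attach to each such $v$ the values $\gamma=\Gamma_\nu'v$ and $w^2=4v'\widehat\Sigma_\nu v/q_1+|v|^2/m$, and pass these triples to Step 3. All optimization problems in the algorithm are then convex and of size polynomial in $nm$.

## 3. Theoretical Properties

The integers $p\ge2$, $r\ge1$ and $s\ge2$, the constants $M\ge2$, $\sigma>0$, $\delta_0>0$ and $q$, and the law of $X$ are fixed. The values $m\ge1$ and $A\in[0,M(1-q)^{-1/2}]$ may vary with $n$. We use the following conditions.

**(C1)** $X$ lies in the unit ball and has a bounded density, which is bounded away from zero on the ball of radius $2\delta_0$ around $x_0$.

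**(C2)** $|\beta|=1$ and $\sup_{|u|\le1}\|\mu(\cdot,u)\|_r\le M$. The map $u\mapsto\mu(\cdot,u)\in L^2$ has $s$ continuous derivatives bounded in norm by $M$, and $\|\partial_u\mu(\cdot,u_0)\|\ge1/M$.

**(C3)** $E(\|\eta\|_r^2\mid X)\le M^2$. Given $X$, every $\|\cdot\|_r$-continuous linear functional of $\eta$ has a symmetric unimodal law about zero.

**(C4)** $\sum_ka_k(u)^2\le A^2$ for almost all $u$ with $|u-u_0|\le\delta_0$.

**(C5)** There are known cells $\mathcal C_1,\dots,\mathcal C_{\nu_0}$, with $\nu_0$ fixed, and numbers $\bar a_k$ with $\sum_k\bar a_k^2\le A^2$, such that the following holds. For each $k$, some cell $\mathcal C_{\nu(k)}$ satisfies $E(\xi_k^2\mid X)\le\bar a_k^2$ on $\mathcal C_{\nu(k)}$, and $P(X\in\mathcal C_{\nu(k)}\mid\beta'X=u)\ge q$ for almost all $|u-u_0|\le\delta_0$.

The last part of (C2) identifies $\beta$ up to sign. The moment bound in (C3) is of the type used by Cai and Yuan (2011). The shape requirement holds for conditionally Gaussian processes and their scale mixtures, and it allows atoms at zero. By Chebyshev's inequality, (C3) implies (C4) at the largest value of $A$. Hence $A$ interpolates between the unrestricted problem and exact local sparsity.

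Condition (C5) is used only for the convex algorithm. In the FRIS model, suppose that each set $\{x:\rho_k(\alpha_k'x)=0\}$ contains a ball of radius $4\delta_0$ centered on the hyperplane $\beta'x=u_0$, and that the density of $X$ is uniformly positive on these balls. Take as cells the balls of radius $3\delta_0$ around the points of a $\delta_0$-net. Then (C4) and (C5) hold with $A=0$ for some $q>0$. The variance functions in Example 1 of Zhang et al. (2023) are of this kind at $x_0=0$, after rescaling the covariates.

All $O_p$ statements are as $n\to\infty$, uniformly in $m$, $A$ and the models satisfying the stated conditions. Constants $c,C>0$ depend only on the fixed quantities.

**THEOREM 1** (Convergence rate): *Under (C1)–(C4), the estimator of Section 2.2 satisfies*
$$
\|\widehat\mu_0-\mu_0\|^2+\min_\pm|\widehat\beta\pm\beta|^2=O_p(R),
$$
*with $R$ as in (1).*

**THEOREM 2** (Minimax lower bound): *Under (C1), for all large $n$ and all $m$ and $A$,*
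$$
\inf_{\check\mu}\ \sup\ P\big(\|\check\mu-\mu_0\|^2\ge cR\big)\ge c,
$$
*where the supremum is over models satisfying (C2)–(C4). The bound remains true if $\beta$ is known and the supremum is restricted to Gaussian FRIS models with at most $Cn$ components, in which each $\rho_k^{1/2}$ has $s$ derivatives bounded by $M$.*

When $A$ is of constant order, $R$ has the usual order $n^{-2s/(2s+1)}+(nm)^{-2rs/(2rs+r+s)}$. When $A=0$, the rate is strictly faster as soon as $m\gg n^{s/\{r(2s+1)\}}$. For $r=s=2$, the usual rate stops improving at $m\asymp n^{1/5}$. With $A=0$, the error falls below $1/n$ for $m\gg n^{1/2}$ and keeps improving until $m\asymp n^{7/3}$.

The source of the new exponent is clearest when the mean does not depend on covariates. Define
$$
\Delta(N)=A^2/N+N^{-(2r+1)}+(Nm)^{-2r/(2r+1)} .
$$

**THEOREM 3** (Overall mean): *Let $Z_i=\mu+\eta_i$ with $\|\mu\|_r\le M$, and assume (C1) and (C3). Suppose that $P(|\xi_k|\le a_k)\ge q$ for all $k$, where $\sum_ka_k^2\le A^2$. Then Steps 1–3 with $z_i=1$ and $q_1=q$ give $\|\widehat\mu-\mu\|^2=O_p\{\Delta(n)\}$. For large $n$, every estimator has squared error at least $c\Delta(n)$, with probability at least $c$, in some Gaussian FRIS model of this class.*

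Informally, $n$ subjects suffice to find quiet directions spanning a space of dimension proportional to $n$. Outside that space, variance $n^{-2r}$ remains, and averaging reduces it to $n^{-(2r+1)}$. For $A=0$, the phase transition of Cai and Yuan (2011) moves from $m\asymp n^{1/(2r)}$ to $m\asymp n^{2r+1+1/(2r)}$.

**THEOREM 4** (Convex algorithm): *Under (C1)–(C3) and (C5), the conclusion of Theorem 1 holds when Step 2 is replaced by (5).*

Finally, call an estimator *index-linear* if it has the form $\sum_{i,j}K_{ij}(\cdot)Y_{ij}$, with weights that depend on the data only through the times and the true indices $\beta'X_1,\dots,\beta'X_n$. Kernel, spline and generalized least squares smoothers with a fixed working covariance and fixed tuning are of this form.

**THEOREM 5** (Cost of a common working covariance): *Under (C1), for large $n$ and every $m$, every index-linear estimator has maximal mean squared error at least $cn^{-2s/(2s+1)}$ over the models satisfying (C2)–(C4) with $A=0$.*

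## 4. Discussion

Individual-specific sets of eigenfunctions were introduced for parsimony and interpretation. Our results show that, with dense sampling, they also determine how accurately the mean can be estimated. A subject who does not vary in some direction reveals the mean in that direction, and different subjects can supply different directions.

The results have limits. A component of fixed size that is active for everyone, like the leading component in the growth data of Zhang et al. (2023), keeps $A$ bounded away from zero and so restores the usual order. The loss is integrated over time but pointwise in the index, and the tuning uses $r$, $s$, $q$, $A$ and the bounds in (C1). We do not claim that the rate for $\beta$ is optimal, or that the penalized quasi-likelihood estimator attains (1). The hardest case for the middle term of (1) has variance indices close to $\beta$. That term may therefore be improvable under (C5), or when these indices stay at a fixed angle from $\beta$. Adaptive tuning, skewed scores and finite-sample performance remain to be studied.

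## Supporting Information

We use three standard facts.

**(F1)** For a class of sets of Vapnik–Chervonenkis (VC) dimension $V$, the empirical frequencies in a sample of size $N$ are uniformly within $C(V/N)^{1/2}+t$ of their probabilities, with probability at least $1-e^{-2Nt^2}$. This follows from van der Vaart and Wellner (1996, Sections 2.6 and 2.14) and the bounded differences inequality. Slabs in $\mathbb R^j$ have VC dimension $O(j)$.

**(F2)** A sum of independent symmetric unimodal variables is symmetric unimodal. Any such variable $e$ satisfies $P(|e-a|<w)\le P(|e|<w)$ for all $a$ and $w$ (Dharmadhikari and Joag-Dev, 1988).

**(F3)** For $j\ge l$, the least singular value of a $j\times l$ standard Gaussian matrix is at least $\sqrt j-\sqrt l-t$, with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

### S1. The working regression

**PROPOSITION 1:** *Let $N$ independent subjects follow a common law satisfying (C3), and write $f_X=E(Z\mid X)$. Assume the following.*

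*(a) $|z|\le C$. For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that $P\{|\theta'z|\le c(\varepsilon)\}\le\varepsilon$ for all unit vectors $\theta$.*

*(b) $\|f_X\|_r\le M$ and $\|f_X-\Theta'z\|\le\tau$ almost surely.*

*Then, as $N\to\infty$,*
$$
\|\widetilde\Theta-\Theta\|^2=O_p\{N^{-1}+(Nm)^{-2r/(2r+1)}+\tau^2\}.\tag{S1}
$$
*Assume in addition the following.*

*(c) $P(|\xi_k|\le a_k)\ge q_1$ for all $k$, where $\sum_ka_k^2\le CA^2$.*

*Then $\|\widehat\Theta-\Theta\|^2=O_p\{\Delta(N)+\tau^2\}$.*

*Proof.* Apply (a) with $\varepsilon=q_1/32$, and then (F1). With probability tending to one, each of the three parts has the following property:
$$
\text{for every unit }\theta,\text{ at most a fraction }q_1/16\text{ of its subjects have }|\theta'z_i|\le c_2,\tag{S2}
$$
where $c_2=c(q_1/32)$. We work on this event. The empirical and population second moment matrices of $z$ then have eigenvalues bounded below. By (2), for a fixed function $g$,
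$$
E\Big|m^{-1}\sum_j\{g(T_j)+\epsilon_j\}\mathbf B_D(T_j)-[g]_D\Big|^2\le CD(\|g\|^2+\sigma^2)/m .\tag{S3}
$$
The same bound holds with the $\epsilon_j$ and $\sigma^2$ both omitted.

*The pilot.* The response in Step 1 is the sum of four terms: $[\Theta'z_i]_D$, a bias of norm at most $\tau$, the vector $[\eta_i]_D$, and a sampling error. Given $X_i$, the last two are centered. Their second moments are at most $M^2$ and $CD/m$. The coordinates of $[\eta_i]_D$ beyond $D_0$ have total second moment at most $CD_0^{-2r}$. The least squares formula therefore gives
$$
\|\widetilde\Theta-P_D\Theta\|^2=O_p\Big(\tau^2+\frac{1+D/m}{N}\Big),\qquad
\|(P_D-P_{D_0})(\widetilde\Theta-\Theta)\|^2=O_p\Big(\tau^2+\frac{D_0^{-2r}+D/m}{N}\Big).\tag{S4}
$$
By (b) and (2), $\|(I-P_D)\Theta'z\|\le\tau+CD^{-r}$ almost surely. Hence
$$
\|(I-P_D)\Theta\|^2\le C(\tau^2+D^{-2r}).\tag{S5}
$$
Since $D^{-2r}+D/(Nm)\le C(Nm)^{-2r/(2r+1)}$, we obtain (S1). If $D>m$, then $N^{-1}\le D/(Nm)$ and the proof is complete.

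Assume now that $D\le m$, and condition on the first part. Let $\Gamma$ be the $D_0\times d$ coefficient matrix of $P_{D_0}(\Theta-\widetilde\Theta)$. Then
$$
y_i=\Gamma z_i+b_i+e_i,\qquad e_i=m^{-1}\sum_j\{\eta_i(T_{ij})+\epsilon_{ij}\}\mathbf B_{D_0}(T_{ij}),
$$
where $b_i$ is a function of $X_i$ and the times $T_i$. Applying (S3), without errors, to $f_{X_i}-\widetilde\Theta'z_i$ gives
$$
E|b_i|^2\le\tau_1^2:=C\tau^2+C(D/m)\|\widetilde\Theta-\Theta\|^2 .
$$
By (S1) and $D\le m$, we have $\tau_1^2=O_p\{\tau^2+(Nm)^{-2r/(2r+1)}\}$. By (C3) and (F2), each $v'e_i$ is symmetric unimodal given $(X_i,T_i)$.

*Accepted directions are quiet.* Choose $c_1$ small, depending only on $q_1$. By (F1), with probability tending to one, every event $\{|v'y-\gamma'z|<w\}$ has frequency in the second part within $q_1/8$ of its probability. Work on this event too. The variable $v'y-\gamma'z$ differs from $v'e$ by a function of $(X,T)$. So (F2) shows that every accepted triple satisfies
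$$
P(|v'e|<w)\ge q_1/4 .\tag{S6}
$$

*A good family exists.* Complete $\{\phi_k\}$ to an orthonormal basis, giving the added functions zero scores. Put $v_k^\circ=[\phi_k]_{D_0}$, so that $\sum_kv_k^\circ v_k^{\circ\prime}=I$. Then
$$
v_k^{\circ\prime}(y-\Gamma z)=\xi_k+\zeta_k,\qquad
\zeta_k=-\langle\eta-P_{D_0}\eta,\phi_k\rangle+v_k^{\circ\prime}(e-[\eta]_{D_0}+b).
$$
Parseval's identity, (2) and (S3) give
$$
\sum_kE\zeta_k^2\le C(D_0^{-2r}+D_0/m+\tau_1^2).\tag{S7}
$$
Set $w_k^\circ=a_k+2(E\zeta_k^2/q_1)^{1/2}+2^{-k}m^{-1/2}$. By (c) and Chebyshev's inequality, $P(|\xi_k+\zeta_k|<w_k^\circ)\ge3q_1/4$. Thus every triple $(v_k^\circ,\Gamma'v_k^\circ,w_k^\circ)$ is accepted, and
$$
\sum_kw_k^{\circ2}\le CW^2,\qquad W^2:=A^2+D_0^{-2r}+D_0/m+\tau_1^2 .
$$
Keep finitely many triples with $\sum vv'\succeq3I/4$ and multiply them by $0.9$. Acceptance is invariant under positive scaling. By Carathéodory's theorem for cones, the same pair $(\sum vv',\sum w^2)$ is obtained from at most $D_0(D_0+1)/2+1\le2D_0^2$ rescaled triples. Acceptance is an open condition and (3) holds strictly, so the entries can be perturbed to rationals. The family chosen in Step 2 therefore has $\sum_lw_l^2\le CW^2$.

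*The robust regressions.* Condition also on the second part, and fix one chosen pair $(v,w)$. Write $e_i^v=v'e_i$ and $b_i^v=v'b_i$, let $\mathbb P_N$ denote averaging over the third part, and put $S=\mathbb P_Nz\psi_w(e^v)$.

By conditional symmetry, $ES=0$, and so $E|S|^2\le Cw^2/N$. By (S6) and Hoeffding's inequality, the following hold outside an event of probability $Ce^{-cN}$. First, at least a fraction $q_1/8$ of the subjects have $|e_i^v|<w$. Second, $|S|\le c_3w/2$, with $c_3$ the constant in (S8) below. There are at most $CN^2$ directions, so we may assume both properties for all of them.

The remainder $H_w(e-t)-H_w(e)+t\psi_w(e)$ is nonnegative. When $|e|<w$, it is at least $|t|\min(|t|,w)/2$. By (S2), for each $\delta\ne0$, at least a fraction $q_1/16$ of the subjects have both $|e_i^v|<w$ and $|\delta'z_i|>c_2|\delta|$. Hence, for a constant $c_3>0$ depending only on $q_1$ and $c_2$,
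$$
\mathbb P_N\{H_w(e^v-\delta'z)-H_w(e^v)\}\ge-\delta'S+c_3|\delta|\min(|\delta|,w).\tag{S8}
$$
Since $\psi_w$ is 1-Lipschitz and bounded by $2w$,
$$
|H_w(e+b-t)-H_w(e+b)-H_w(e-t)+H_w(e)|\le|b|\min(|t|,4w).
$$
At $\delta=\widehat\gamma-\Gamma'v$, the criterion of Step 3 is no larger than at $\delta=0$. The last two displays give
$$
c_3|\delta|\min(|\delta|,w)\le|\delta||S|+C\min(|\delta|,w)\,\mathbb P_N|b^v| .
$$
If $|\delta|\le w$, divide by $|\delta|$. If $|\delta|>w$, use $|S|\le c_3w/2$. In both cases,
$$
|\widehat\gamma-\Gamma'v|\le C(|S|+\mathbb P_N|b^v|).
$$

*Recombination.* Using both inequalities in (3),
$$
|\widehat\Gamma-\Gamma|^2\le2\sum_l|\widehat\gamma_l-\Gamma'v_l|^2\le C\sum_l|S_l|^2+C\,\mathbb P_N|b|^2 .
$$
The right side has conditional expectation at most $C(W^2/N+\tau_1^2)$. This controls the first $D_0$ coordinates of $\widehat\Theta-\Theta$, and (S4) and (S5) control the others. Finally, $D_0^{-2r}/N\le C(N^{-(2r+1)}+D^{-2r})$, so the total is $O_p\{\Delta(N)+\tau^2\}$. ∎

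### S2. Proof of Theorem 1

Substitution in (1) shows that
$$
\Delta(nh)\le Ch^{2s}\quad\text{for all }h\ge h_* .\tag{S9}
$$
Also $h_*\to0$ and $nh_*\to\infty$. Write $g=\partial_u\mu(\cdot,u_0)$.

*One stage.* Condition on the earlier folds. Suppose that $h\ge h_*$, $h\to0$ and $|\widetilde\beta-\beta|\le h/4$. Since $|x-x_0|\le2$ on the support of $X$, we have there
$$
\mathcal W_0:=\{|\beta'(x-x_0)|\le h/2\}\subset\mathcal W\subset\{|\beta'(x-x_0)|\le2h\}.
$$
By (C1), both $\mathcal W_0$ and $\mathcal W$ have probability of order $h$. The slab therefore contains $N\asymp nh$ subjects with probability tending to one. Given which subjects these are, they are independent draws from the law conditioned on $X\in\mathcal W$. We verify the assumptions of Proposition 1 for this law.

The vector $\Lambda^{-1}(X-x_0)$ is bounded and has a bounded density. The zero set of a nonzero polynomial is Lebesgue null, so compactness of the unit sphere of coefficients gives (a).

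Expand $\mu(\cdot,u)$ around $u_0$ to degree $s-1$, and substitute $u-u_0=(\Lambda\beta)'\Lambda^{-1}(x-x_0)$. This gives (b) with $\tau=Ch^s$. The constant coefficient is $\mu_0$, and the linear coefficients are $G=g\Lambda\beta$.

For (c), let $a_k^2=(2/q)E\{a_k(\beta'X)^2\mid X\in\mathcal W_0\}$. Then $\sum_ka_k^2\le2A^2/q$ by (C4). Markov's inequality gives $P(|\xi_k|\le a_k\mid X\in\mathcal W_0)\ge q/2$. Thus (c) holds with $q_1$ equal to $q/2$ times a constant lower bound for $P(X\in\mathcal W_0)/P(X\in\mathcal W)$.

Proposition 1 and (S9) now yield
$$
\|\widehat\mu_0-\mu_0\|+\|\widehat G-G\|=O_p(h^s).
$$
Consequently $\widehat g=(\widetilde\beta'\beta)g+O_p(h^{s-1})$ and $\Pi\widehat G=g\Pi\beta+O_p(h^s)$. Because $\|g\|\ge1/M$ and $|\Pi\beta|\le h/4$, the right side of (4) equals
$$
\widetilde\beta+\frac{\Pi\beta}{\widetilde\beta'\beta}+O_p(h^s)=\frac{\beta}{\widetilde\beta'\beta}+O_p(h^s).
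$$
Hence $|\widehat\beta-\beta|=O_p(h^s)$.

*Initialization and iteration.* The initial ball contains $N\asymp nh_0^p=h_0^{-6}$ subjects with probability tending to one. Assumptions (a) and (b) hold as above, with $\tau=Ch_0^s$ and $G=h_0g\beta$. Since $r\ge1$ and $s\ge2$, (S1) gives $\|\widehat G-G\|=O_p(h_0^2)$. Therefore
$$
h_0^{-2}\int\widehat G\widehat G'=\|g\|^2\beta\beta'+O_p(h_0),
$$
and the leading eigenvector is within $O_p(h_0)$ of $\pm\beta$. The conditions are invariant under replacing $\{\beta,\mu(t,u)\}$ by $\{-\beta,\mu(t,-u)\}$, so we may take the sign to be positive.

Now $h_0=o(h_1)$, and $h_j^s=o(h_{j+1})$ because $h_{j+1}\ge h_j^{3/2}$. By induction, the requirement $|\widetilde\beta-\beta|\le h_j/4$ holds at each of the $J$ stages with probability tending to one. The choice of $J$ and $h_*\ge1/n$ give $h_J=h_*$. Since $h_*^{2s}=R$, the theorem follows. ∎

### S3. Proof of Theorem 4

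Assumption (c) was used only to construct a good family in Step 2. It suffices to show that (5) produces accepted triples that satisfy (3) and $\sum w^2=O_p(W^2)$. There are at most $\nu_0D_0\le CN^2$ triples, so the union bound in the proof of Proposition 1 still applies.

The constraint in (5) gives (3). By Markov's inequality, the subjects in $\mathcal C_\nu$ with $|v'(y_i-\Gamma_\nu z_i)|\ge w$ make up at most a fraction $q_1/4$ of the second part. A kept cell holds at least a fraction $3q_1/4$, so each triple is accepted.

By (C5) and the choice of $q_1$, each $\mathcal C_{\nu(k)}$ has conditional probability at least $q_1$ in $\mathcal W$. All these cells are therefore kept with probability tending to one. Assign any one of them to the added basis functions. Then $S_\nu=\sum_{k:\nu(k)=\nu}v_k^\circ v_k^{\circ\prime}$ is feasible. Least squares minimizes the residual sum of squares in every direction simultaneously, so the objective at this point is at most
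$$
N_2^{-1}\sum_i\sum_k1\{X_i\in\mathcal C_{\nu(k)}\}(\xi_{ik}+\zeta_{ik})^2 .
$$
By (C5) and (S7), this has conditional expectation at most $CW^2$. Finally, $\sum w^2$ equals $4/q_1$ times the attained objective, plus $D_0/m$. ∎

### S4. Proof of Theorem 2

The middle term of (1) rests on a symmetry argument.

**LEMMA 1:** *Let $\theta,U_1,\dots,U_n$ be random elements of a finite-dimensional subspace $\mathcal V\subset L^2$. Suppose that, given the covariates, their joint law is invariant under simultaneous orthogonal transformations of $\mathcal V$. Let $\varrho$ be the distance from $\theta$ to $\operatorname{span}(U_1,\dots,U_n)$. Then every possibly randomized estimator $\check\theta$ based on the covariates and the $U_i$ satisfies $P(\|\check\theta-\theta\|\ge\varrho)\ge1/2$.*

*Proof.* Condition on the covariates. Let $F_U$ be the reflection of $\mathcal V$ that fixes the span of the $U_i$ and negates its orthogonal complement. Let $O$ be an independent Haar-distributed orthogonal map. Given $(\theta,U)$, the map $OF_U$ is also Haar distributed. Hence
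$$
(\theta,U)\overset d=(OF_U\theta,OF_UU)=(F_{OU}O\theta,OU)\overset d=(F_U\theta,U).
$$
The reflection leaves $\varrho$ unchanged, so the events $\{\|\check\theta-\theta\|\ge\varrho\}$ and $\{\|\check\theta-F_U\theta\|\ge\varrho\}$ have equal probability. Since $\|\theta-F_U\theta\|=2\varrho$, at least one of them occurs. ∎

It suffices to prove the lower bound for each term of (1) separately. Let $\beta$ be the first coordinate vector. Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put
$$
\mathcal V_K=\operatorname{span}\{\sqrt2\cos(\pi lt):1\le l\le K\},
$$
on which $\|f\|_r\le CK^r\|f\|$. We use the means
$$
\mu(t,u)=u+\omega\{(u-u_0)/h\}\,\theta(t),\qquad\text{so that}\quad\mu_0=u_0+\theta .
$$
Condition (C2) holds when $\|\theta\|_r$ and $h^{-s}\|\theta\|$ are below a small constant. Revealing the full curves $Z_i$ can only make estimation easier.

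*The middle term.* Take $h=n^{-(2r+1)/(2s+2r+1)}$, so that $h^{2s}=(nh)^{-(2r+1)}$. Let $\lambda=c_4h^{2s}$. For a large fixed integer $Q$, define
$$
\chi(x)=(x_1-u_0)/h+x_2,\qquad\omega_j(x)=\omega\{Q\chi(x)-j\},\quad|j|\le2Q .
$$
Each $\omega_j$ is a smooth function of the single index $\alpha'x$, with $\alpha\propto(1,h,0,\dots,0)'$. These functions have three properties.

1. If $|x_1-u_0|\le h$, then $|\chi(x)|\le2$, and so $\omega_j(x)=1$ for some $j$.
2. If $|x_1-u_0|>4h$, then $|\chi(x)|>3$, and all $\omega_j(x)$ vanish.
3. Given $X_1=u$ with $|u-u_0|\le4h$, the event $\omega_j(X)\ne0$ confines $X_2$ to an interval of length $2/Q$. By (C1), its conditional probability is at most $C/Q$, which is at most $1-q$ for $Q$ large.

Let $I=\{i:|X_{i1}-u_0|\le4h\}$. With probability tending to one, $I$ has at most $N_0=\lceil Cnh\rceil$ elements. Put $K=17N_0(4Q+1)$.

Draw $\phi_1,\dots,\phi_K$ as a Haar-distributed orthonormal basis of $\mathcal V_K$, and divide it into blocks of size $17N_0$ indexed by $j$. Give the scores in block $j$ independent $N\{0,\lambda\omega_j(X)^2\}$ laws. Independently, draw $\theta$ uniformly from the sphere of radius $\sqrt\lambda/2$ in $\mathcal V_K$.

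Every realization of this prior lies in the required class if $c_4$ is small. Indeed, $E(\|\eta\|_r^2\mid X)\le CK^{2r+1}\lambda\le Cc_4$. The first $s$ derivatives of $\rho_k^{1/2}$ are at most $C\sqrt\lambda(Q/h)^s\le C\sqrt{c_4}$. Also $\|\theta\|_r+h^{-s}\|\theta\|\le C\sqrt{c_4}$. Properties 2 and 3 give (C4) with $A=0$.

The full curves are equivalent to
$$
U_i=Z_i-X_{i1}=\kappa_i\theta+\eta_i,\qquad\kappa_i=\omega\{(X_{i1}-u_0)/h\},
$$
and $U_i=0$ for $i\notin I$. Lemma 1 applies. It remains to bound $\varrho$ from below when $|I|\le N_0$.

Assign each $i$ with $\kappa_i>0$ to a block $j$ with $\omega_j(X_i)=1$, and let $I_j$ be the set assigned to block $j$. Let $\Pi_j$ project onto that block. Condition on the covariates, the basis and $\{\Pi_j\eta_i:i\notin I_j\}$. The vectors $\Pi_j\eta_i$, $i\in I_j$, are then independent $N(0,\lambda\Pi_j)$. Project them onto the orthogonal complement, within the block, of the conditioned vectors. This complement has dimension at least $16N_0$. By (F3), the projected matrix has least singular value at least $2(\lambda N_0)^{1/2}$, with probability at least $1-e^{-N_0/2}$.

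Summing over the $4Q+1$ blocks, with probability tending to one, all $\gamma\in\mathbb R^I$ satisfy
$$
\Big\|\sum_i\gamma_i\eta_i\Big\|^2\ge4\lambda N_0\sum_{i:\kappa_i>0}\gamma_i^2\ge4\lambda(\gamma'\kappa)^2 .\tag{S10}
$$
Moreover, $\theta$ is independent of the $\eta_i$, whose span has dimension at most $N_0\le K/85$. By Markov's inequality, its distance from that span is at least $\|\theta\|/2$ with probability at least $0.98$.

On these events, consider
$$
\theta-\sum_i\gamma_iU_i=(1-\gamma'\kappa)\theta-\sum_i\gamma_i\eta_i .
$$
If $|\gamma'\kappa|\le1/2$, its norm is at least $\|\theta\|/4=\sqrt\lambda/8$. Otherwise $|1-\gamma'\kappa|\le3|\gamma'\kappa|$, and (S10) bounds the norm below by
$$
|\gamma'\kappa|(2\sqrt\lambda-3\|\theta\|)\ge\sqrt\lambda/4 .
$$
Thus $P(\varrho\ge\sqrt\lambda/8)\ge0.9$ for large $n$. By Lemma 1, every estimator has squared error at least $\lambda/64$ with probability at least $0.4$ under the prior, and hence under some model in the class.

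*The first term.* For $A>0$, take one component, with $\phi_1\equiv1$ and $\xi_1\sim N(0,c_5A^2)$ independent of $X$. For small $c_5$, (C3) and (C4) hold. Let $h=(A^2/n)^{1/(2s+1)}$, and compare $\theta\equiv0$ with $\theta\equiv c_6h^s$. The Kullback–Leibler divergence between the full-curve experiments is at most $Cc_6^2nh^{2s+1}/A^2=Cc_6^2$. For small $c_6$, Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives squared error of order $h^{2s}$ with probability bounded below.

*The last term.* Take $\eta=0$, $h=(nm)^{-r/(2rs+r+s)}$ and $K=\lceil h^{-s/r}\rceil$. Let $\theta$ range over the functions
$$
\sum_{l\le K}\pm b\sqrt2\cos(\pi lt),\qquad b^2=c_7h^{2s}/K .
$$
Condition (C2) holds for small $c_7$. Changing one sign gives a divergence of at most $Cnmhb^2/\sigma^2\le Cc_7$ for the discrete data. Replace an estimator by the nearest vertex of this hypercube, which at most doubles its error. By Assouad's lemma (Tsybakov, 2009, Chapter 2), the resulting squared error has mean at least $cKb^2$ at some vertex. It never exceeds $4Kb^2$, so it is at least of order $Kb^2=c_7h^{2s}$ with probability bounded below. ∎

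### S5. Proofs of Theorems 3 and 5

*Theorem 3.* The upper bound is Proposition 1 with $d=1$, $z=1$ and $\tau=0$. For the lower bound, repeat Section S4 with $\mu=\theta$.

For the middle term, take $\kappa_i=1$, $I=\{1,\dots,n\}$, $N_0=n$, $\chi(x)=x_1$ and $\lambda=c_4n^{-(2r+1)}$. Every subject has some $\omega_j(X_i)=1$. Since $X_1$ has a bounded density, $P\{\omega_j(X)\ne0\}\le C/Q\le1-q$. The smoothness bounds and the bound on $\varrho$ follow exactly as before.

For the first term, compare $\theta\equiv0$ with $\theta\equiv c_6A/\sqrt n$. For the last term, take $K=\lceil(nm)^{1/(2r+1)}\rceil$ and $b^2=c_7/(nm)$. ∎

*Theorem 5.* Let $\beta$ be the first coordinate vector, and take one component with $\phi_1\equiv1$. Given $X$, let $\xi_1$ be centered normal with standard deviation $\omega\{Q(X_2-x_{02})\}$. For large fixed $Q$, (C1) shows that (C4) holds with $A=0$. It also shows that $v(u)=E(\xi_1^2\mid X_1=u)\ge c$ for $|u-u_0|\le\delta_0$.

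The mean squared error of an index-linear estimator depends on the responses only through their means and covariances given the indices and times. It is therefore unchanged if $\xi_1$ is instead $N\{0,v(X_1)\}$ given $X$. In that model, the two-point argument of Section S4 with $h=n^{-1/(2s+1)}$ has bounded divergence. It gives mean squared error at least $cn^{-2s/(2s+1)}$ at one of the two means. ∎
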